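\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{A direct proof of the LP formulations of sufficient statistic based strategies in finite horizon zero-sum stochastic Bayesian games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers finite horizon zero-sum games with finite state and action sets, public actions, and two private states that move independently given the actions. Orpa and Li showed that a player's sufficient statistic can be initialized and updated by linear programs (LPs). We give a short, self-contained proof. It rests on a one-stage identity for the opponent's best response payoffs, obtained by summing the first private state out of a realization plan. The identity supplies an explicit optimal solution of the update LP, and the recursive formula of the dual game is proved along with it. The proof uses no exchange of minimum and maximum, no conjugate function and no LP duality.
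\end{abstract}

\section{Introduction}

In many security problems, each side has a changing state that it hides from the other. A strategy in such a game depends on a history that grows with time, so it is useful to replace the history by a statistic of fixed size. In a zero-sum game, a player must be able to update this statistic without knowing the opponent's strategy.

Dual games provide such a statistic. They were introduced by De Meyer \cite{DM} and developed for incomplete information on both sides in \cite{R,DMM,GO}. Li, Langbort and Shamma \cite{LLS} combined them with the sequence form \cite{vS} to obtain LPs when the private states are fixed. Orpa and Li \cite{OL} treated changing states. Their main result, \cite[Theorem 2]{OL}, is an LP that updates the statistic.

The proof in \cite{OL} starts from the recursive formula of the dual game. That formula is derived from concavity and convexity of the value, the primal recursive formula, Fenchel conjugacy and three applications of Sion's theorem. Two more minimax exchanges and LP duality then lead to a nested LP, which is finally flattened. For fixed, possibly correlated states, Gensbittel and Oliu-Barton \cite{GO} give a more direct proof of the dual recursion. Their upper bound concatenates optimal continuation strategies. Their lower bound uses the conjugacy of the two values and the formula for the conjugate of a sum of concave functions.

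This paper proves the theorem of \cite{OL} without this convex analysis. We keep the concatenation argument, and obtain the opposite inequality by writing down one feasible point of the LP. Its vector payoff is the negative of the opponent's best response payoff against the continuation of an optimal strategy. Up to sign and scaling, these are the counterfactual values that Burch, Johanson and Bowling \cite{BJB} use to re-solve subgames, and that DeepStack \cite{DS} carries from move to move. The idea of summarizing a continuation by these values is taken from that work. Our contribution is to show that, once the past state is summed out, it proves the update LP and the dual recursion together. We also prove the other two theorems of \cite{OL}.

Sections \ref{model} to \ref{problem} give the model, the definitions and the problem. Section \ref{lps} proves the LP formulations, and Section \ref{performance} proves the performance bound. A standard sequence form lemma is proved in the Appendix. The three theorems are numbered as in \cite{OL}.

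\section{Game model}
\label{model}

Let $\Delta(\mathcal K)$ be the set of probability distributions on a finite set $\mathcal K$. The game has the following data.
\begin{itemize}
\item Nonempty finite state sets $\mathcal K,\mathcal L$ and action sets $\mathcal A,\mathcal B$, for players 1 and 2 respectively.
\item Initial distributions $p\in\Delta(\mathcal K)$ and $q\in\Delta(\mathcal L)$.
\item Stochastic matrices $P_{a,b}$ on $\mathcal K$ and $Q_{a,b}$ on $\mathcal L$.
\item Real payoffs $G_{k,l}(a,b)$ and a discount factor $\lambda\in(0,1]$.
\end{itemize}
The states $k_1\sim p$ and $l_1\sim q$ are independent. At stage $t$ the players simultaneously choose public actions $a_t,b_t$. The next states are then drawn independently from $P_{a_t,b_t}(k_t,\cdot)$ and $Q_{a_t,b_t}(l_t,\cdot)$. The information of the two players at stage $t$ is
\[
I=(k_1,a_1,b_1,\dots,k_t),\qquad J=(l_1,a_1,b_1,\dots,l_t).
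\]
We write $J\sim I$ when these histories have the same actions, and identify a stage 1 history with its state. Strategies are behavior strategies $\sigma(a|I)$ and $\tau(b|J)$. In the primal game $\Gamma_n(p,q)$, with $n$ finite, player 1 maximizes and player 2 minimizes
\[
\gamma_n(\sigma,\tau)=E\Big(\sum_{t=1}^n\lambda^{t-1}G_{k_t,l_t}(a_t,b_t)\Big).
\]
Its value is $v_n(p,q)$. All games below are finite with perfect recall, so they have values. This fact only lets us give the two security levels one name: each argument about a player uses that player's own security level.

\section{Preliminary results}

\subsection{Dual games and best response payoffs}

In the type 1 dual game $\tilde\Gamma^1_n(\mu,q)$, where $\mu\in\mathbb R^{\mathcal K}$, player 1 privately chooses $k_1$ and receives the extra payoff $\mu(k_1)$. In the type 2 dual game $\tilde\Gamma^2_n(p,\nu)$, where $\nu\in\mathbb R^{\mathcal L}$, player 2 privately chooses $l_1$ and pays the extra amount $\nu(l_1)$. The values are $w^1_n(\mu,q)$ and $w^2_n(p,\nu)$.

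For an $n$-stage strategy $\tau$, let $V_k(q,\tau)$ be the maximum over $\sigma$ of $\gamma_n(\sigma,\tau)$ when the game starts from $k_1=k$. Player 1 remembers $k_1$ and can optimize separately for each $k$. Therefore
\begin{align}
v_n(p,q)&=\min_\tau\sum_k p(k)V_k(q,\tau),\label{v}\\
w^1_n(\mu,q)&=\min_\tau\max_k\big(\mu(k)+V_k(q,\tau)\big).\label{w}
\end{align}
The minima are attained by compactness and continuity, and the minimizers are the optimal (security) strategies of player 2. For $n=0$ there is only the empty strategy, and $V=0$.

\subsection{The sufficient statistic}

The \emph{first move} of $\tau$ is $Y(b,l)=\tau(b|l)$. Given $q$ and $Y$, define
\begin{align}
\bar y(b)&=\sum_l q(l)Y(b,l),\qquad
g_Y(k,a)=\sum_{l,b}q(l)Y(b,l)G_{k,l}(a,b),\nonumber\\
\bar y(b)\,q^{a,b}(l')&=\sum_l q(l)Y(b,l)Q_{a,b}(l,l').\label{belief}
\end{align}
The last equation determines the updated belief $q^{a,b}\in\Delta(\mathcal L)$ if $\bar y(b)>0$. Otherwise any distribution satisfies it, and we fix one. For vectors $\beta_{a,b}\in\mathbb R^{\mathcal K}$, put
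\begin{multline}
\Phi(Y,\beta)=\max_{a,k}\Big\{\mu(k)+g_Y(k,a)\\
+\lambda\sum_b\bar y(b)\Big(w^1_{n-1}(\beta_{a,b},q^{a,b})
-\sum_{k'}P_{a,b}(k,k')\beta_{a,b}(k')\Big)\Big\}.\label{Phi}
\end{multline}

\begin{definition}
\label{def}
If $(Y,\beta)$ minimizes $\Phi$, then $\mu_2=\beta_{a_1,b_1}$ is a stage 2 vector payoff of $\tilde\Gamma^1_n(\mu,q)$, and $(\mu_2,q^{a_1,b_1})$ is the updated statistic.
\end{definition}

This is \cite[Definition 1]{OL}. The maximum there is taken over distributions on $\mathcal A\times\mathcal K$, which gives the same number. The recursive formula of the dual game is the equality $\min\Phi=w^1_n(\mu,q)$. We do not assume it.

\section{Problem Statement}
\label{problem}

Three objects are to be computed by LPs: an initial $\mu$ for which optimal play in the dual game is optimal in the primal game, an optimal strategy in the dual game, and the vector payoff of Definition \ref{def}. The third is the main problem, because $\Phi$ contains the value of another game at the unknown $\beta$.

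It suffices to treat player 2. Exchanging the players and negating all payoffs turns a type 2 dual game into a type 1 dual game. Section \ref{lps} makes no assumption on the sign of $G$, so each of its results also applies to player 1 through this exchange.

\section{Sufficient statistic based strategies and their LP formulations}
\label{lps}

\subsection{LP for the initial vector payoff}

The realization plan of $\tau$ with prior $q$ is
\begin{equation}
S_J(b_t)=q(l_1)\prod_{s<t}Q_{a_s,b_s}(l_s,l_{s+1})\prod_{s\le t}\tau(b_s|J_s),\label{plan}
\end{equation}
where $J$ has stage $t\le n$ and $J_s$ is its initial part of stage $s$. Let $\mathcal F_n(q)$ be the set of pairs $(S,Z)$ satisfying
\begin{gather}
S\ge0,\qquad \sum_bS_l(b)=q(l),\qquad
\sum_{b'}S_{(J,a,b,l')}(b')=Q_{a,b}(l_t,l')S_J(b),\label{flow}\\
Z_I\ge\lambda^{t-1}\sum_{J\sim I}\sum_bS_J(b)G_{k_t,l_t}(a,b)
+\sum_{b,k'}P_{a,b}(k_t,k')Z_{(I,a,b,k')},\label{br}
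\end{gather}
with $Z_I=0$ at stage $n+1$. The constraints hold for all free indices, where $J$ has stage $t<n$ in \eqref{flow} and $I$ has stage $t\le n$ in \eqref{br}. For $n=0$ there is no $S$, and the only constraint is $Z_k=0$.

Given $S$, define $\hat Z(S)$ backwards from stage $n+1$ by setting each $Z_I$ equal to the maximum over $a$ of the right side of \eqref{br}. The following lemma is the sequence form of \cite{vS} for this model.

\begin{lemma}
\label{seq}
The solutions of \eqref{flow} are exactly the plans with prior $q$. A solution $S$ is the plan of
\begin{equation}
\tau(b|J)=S_J(b)\Big/\sum_{b'}S_J(b'),\label{tau}
\end{equation}
where $\tau(\cdot|J)$ is arbitrary if the denominator is zero. If $S$ is the plan of $\tau$, then $\hat Z_k(S)=V_k(q,\tau)$, and $Z_k\ge V_k(q,\tau)$ whenever $(S,Z)\in\mathcal F_n(q)$.
\end{lemma}

The proof is in the Appendix.

\begin{theorem}
\label{primal}
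The value of the primal game is
\begin{equation}
v_n(p,q)=\min\Big\{\sum_kp(k)Z_k:\ (S,Z)\in\mathcal F_n(q)\Big\}.\label{primalLP}
\end{equation}
Let $(S^*,Z^*)$ be optimal. Then \eqref{tau} gives an optimal strategy $\tau^*$, and $Z^*_k=V_k(q,\tau^*)$ whenever $p(k)>0$. The vector $\mu^*=(-Z^*_k)_k$ minimizes $w^1_n(\mu,q)-p^T\mu$, and every optimal strategy of player 2 in $\tilde\Gamma^1_n(\mu^*,q)$ is optimal in $\Gamma_n(p,q)$.
\end{theorem}

\begin{proof}
Equation \eqref{primalLP} and the claims about $\tau^*$ follow from \eqref{v} and Lemma \ref{seq}. A maximum is at least an average, so \eqref{v} and \eqref{w} give $w^1_n(\mu,q)\ge p^T\mu+v_n(p,q)$ for every $\mu$. At $\mu^*$ the right side is zero, and $\tau^*$ shows that the left side is at most zero. Hence $\mu^*$ is a minimizer and $w^1_n(\mu^*,q)=0$. An optimal $\tau$ in this dual game therefore has $V_k(q,\tau)\le Z^*_k$ for all $k$. Averaging with $p$ shows that it is optimal in $\Gamma_n(p,q)$.
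\end{proof}

If $p(k)=0$, the LP allows $Z^*_k$ to be increased freely. The equality $Z^*_k=V_k(q,\tau^*)$ stated in \cite{OL} holds for all $k$ with the optimal choice $Z^*=\hat Z(S^*)$.

\subsection{LP for the security strategies of dual games}

\begin{proposition}
\label{dual}
For $n\ge0$,
\begin{equation}
w^1_n(\mu,q)=\min\big\{Z_0:\ \mu(k)+Z_k\le Z_0\ \ \forall k,\ \ (S,Z)\in\mathcal F_n(q)\big\}.\label{dualLP}
\end{equation}
Every optimal $S$ gives an optimal strategy of player 2 through \eqref{tau}.
\end{proposition}

\begin{proof}
By Lemma \ref{seq}, the least feasible $Z_0$ for the plan of $\tau$ is $\max_k(\mu(k)+V_k(q,\tau))$. Now apply \eqref{w}.
\end{proof}

\subsection{LP for updating the sufficient statistic}

Let $Y$ be a first move, and let $\tau^{a,b}$ be an $(n-1)$-stage strategy for each $(a,b)$. Their \emph{concatenation} plays $Y$ at stage 1 and $\tau^{a,b}(\cdot|J)$ at the history $(l,a,b,J)$. It ignores $l_1$ after stage 1. The next lemma shows that this loses nothing.

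\begin{lemma}
\label{step}
Let $n\ge1$ and let $Y$ be a first move. The identity
\begin{equation}
V_k(q,\tau)=\max_a\Big\{g_Y(k,a)+\lambda\sum_b\bar y(b)\sum_{k'}P_{a,b}(k,k')V_{k'}(q^{a,b},\tau^{a,b})\Big\}\label{one}
\end{equation}
holds for all $k$ in each of the following cases:
\begin{enumerate}
\item[(i)] the $\tau^{a,b}$ are arbitrary, and $\tau$ is their concatenation with $Y$;
\item[(ii)] $\tau$ is any strategy with first move $Y$, and the $\tau^{a,b}$ are suitably chosen, independently of $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S$ for the plan of $\tau$ with prior $q$, and $S^{a,b}$ for the plan of $\tau^{a,b}$ with prior $q^{a,b}$. We first obtain, in both cases,
\begin{equation}
\sum_lS_{(l,a,b,J)}(b')=\bar y(b)\,S^{a,b}_J(b')\qquad\text{for all }a,b,J,b'.\label{sum}
\end{equation}
In case (i), let $l'$ be the first state of $J$. The product \eqref{plan} for $S_{(l,a,b,J)}(b')$ is the product for $S^{a,b}_J(b')$ with the factor $q^{a,b}(l')$ replaced by $q(l)Y(b,l)Q_{a,b}(l,l')$. So \eqref{sum} follows from \eqref{belief}.

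In case (ii), if $\bar y(b)>0$, take \eqref{sum} as the definition of $S^{a,b}$. Sum the equations \eqref{flow} at the histories $(l,a,b,J)$ over $l$, and divide by $\bar y(b)$. For $J=(l')$ this gives $\sum_{b'}S^{a,b}_{l'}(b')=q^{a,b}(l')$. For longer $J$ it gives the remaining equations \eqref{flow} for $S^{a,b}$, since their coefficients do not involve $l$. Lemma \ref{seq} now supplies $\tau^{a,b}$. If $\bar y(b)=0$, both sides of \eqref{sum} vanish for any $\tau^{a,b}$.

Next, \eqref{sum} implies
\begin{equation}
\hat Z_{(k,a,b,I)}(S)=\lambda\,\bar y(b)\,\hat Z_I(S^{a,b})\label{scale}
\end{equation}
by backward induction on the stage of $I$. At stage $n$ both sides vanish. At an earlier stage, compare the right sides of \eqref{br} for $S$ at $(k,a,b,I)$ and for $S^{a,b}$ at $I$. The histories matching $(k,a,b,I)$ are the $(l,a,b,J)$ with $J\sim I$. By \eqref{sum} and the extra stage of discounting, the first payoff term is $\lambda\bar y(b)$ times the second. By induction the same holds for the continuation terms. This nonnegative factor passes through the maximum, which proves \eqref{scale}.

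Finally, $\hat Z_k(S)=\max_a\{g_Y(k,a)+\sum_{b,k'}P_{a,b}(k,k')\hat Z_{(k,a,b,k')}(S)\}$. Substituting \eqref{scale} and applying Lemma \ref{seq} gives \eqref{one}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{update}
Let $n\ge1$, and let $Y^*$ be the first move of any optimal strategy $\tau^*$ of player 2 in $\tilde\Gamma^1_n(\mu,q)$. Compute $\bar y$ and $q^{a,b}$ from $Y^*$. Then $w^1_n(\mu,q)$ is the minimum of $\rho$, over $\rho$ and $(\beta_{a,b},Z^{a,b}_0,S^{a,b},Z^{a,b})_{a,b}$, subject to
\begin{align}
&\rho\ge\mu(k)+g_{Y^*}(k,a)\nonumber\\
&\qquad+\lambda\sum_b\bar y(b)\Big(Z^{a,b}_0-\sum_{k'}P_{a,b}(k,k')\beta_{a,b}(k')\Big)&&\forall a,k,\label{c1}\\
&\beta_{a,b}(k)+Z^{a,b}_k\le Z^{a,b}_0&&\forall a,b,k,\label{c2}\\
&(S^{a,b},Z^{a,b})\in\mathcal F_{n-1}(q^{a,b})&&\forall a,b.\label{c3}
\end{align}
Every optimal solution satisfies
\[
\Phi(Y^*,\beta^*)=\min_{Y,\beta}\Phi(Y,\beta)=w^1_n(\mu,q),
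\]
so $\mu_2=\beta^*_{a_1,b_1}$ is a stage 2 vector payoff. Moreover, the concatenation of $Y^*$ with any optimal strategies in the games $\tilde\Gamma^1_{n-1}(\beta^*_{a,b},q^{a,b})$ is optimal in $\tilde\Gamma^1_n(\mu,q)$.
\end{theorem}

\begin{proof}
Take any pair $(Y,\beta)$, with its own $\bar y$ and $q^{a,b}$. Let $\tau$ concatenate $Y$ with optimal strategies $\tau^{a,b}$ in $\tilde\Gamma^1_{n-1}(\beta_{a,b},q^{a,b})$. By \eqref{w},
\[
V_{k'}(q^{a,b},\tau^{a,b})\le w^1_{n-1}(\beta_{a,b},q^{a,b})-\beta_{a,b}(k').
\]
Insert this in Lemma \ref{step}(i). The rows of $P_{a,b}$ sum to one, so
\begin{equation}
w^1_n(\mu,q)\le\max_k\big(\mu(k)+V_k(q,\tau)\big)\le\Phi(Y,\beta).\label{chain}
\end{equation}
At a feasible point of the LP, \eqref{c2}, \eqref{c3} and Proposition \ref{dual} give $Z^{a,b}_0\ge w^1_{n-1}(\beta_{a,b},q^{a,b})$. Hence \eqref{c1} gives $\Phi(Y^*,\beta)\le\rho$.

It remains to find a feasible point with $\rho=w^1_n(\mu,q)$. Now let $\tau^{a,b}$ be the strategies that Lemma \ref{step}(ii) gives for $\tau^*$, and let $S^{a,b}$ be their plans. Set
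\begin{equation}
Z^{a,b}=\hat Z(S^{a,b}),\qquad \beta_{a,b}(k)=-V_k(q^{a,b},\tau^{a,b}),\qquad Z^{a,b}_0=0.\label{point}
\end{equation}
Constraints \eqref{c2} and \eqref{c3} hold by Lemma \ref{seq}. By \eqref{one}, the largest right side of \eqref{c1} is $\max_k(\mu(k)+V_k(q,\tau^*))=w^1_n(\mu,q)$.

Thus the LP has minimum $w^1_n(\mu,q)$. For every optimal $\beta^*$, both inequalities in \eqref{chain} are then equalities at $(Y^*,\beta^*)$. Since \eqref{chain} holds for all $(Y,\beta)$, the remaining claims follow.
\end{proof}

Writing out \eqref{c3} gives the constraints listed in \cite[Theorem 2]{OL}. The theorem also applies when $Y^*$ is taken from a minimizer of $\Phi$, because \eqref{chain} then makes it the first move of an optimal strategy.

The type 2 half of \cite[Theorem 2]{OL} follows by the exchange in Section \ref{problem}. Let $X^*$ be the first move of an optimal strategy of player 1 in $\tilde\Gamma^2_n(p,\nu)$. Define $\bar x$, $p^{a,b}$ and $\mathcal F'_n(p)$ as we defined $\bar y$, $q^{a,b}$ and $\mathcal F_n(q)$, with the players exchanged and the inequality \eqref{br} reversed. Apply Theorem \ref{update} to the exchanged game, with
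\[
(\mu,\rho,\beta,Z_0,Z,S)=(-\nu,-\varphi,-\alpha,-U_0,-U,R).
\]
It states that $w^2_n(p,\nu)$ is the maximum of $\varphi$ subject to
\begin{align*}
&\varphi\le\nu(l)+\sum_{k,a}p(k)X^*(a,k)G_{k,l}(a,b)\\
&\qquad+\lambda\sum_a\bar x(a)\Big(U^{a,b}_0-\sum_{l'}Q_{a,b}(l,l')\alpha_{a,b}(l')\Big)&&\forall b,l,\\
&\alpha_{a,b}(l)+U^{a,b}_l\ge U^{a,b}_0,\qquad (R^{a,b},U^{a,b})\in\mathcal F'_{n-1}(p^{a,b})&&\forall a,b,l,
\end{align*}
and that $\nu_2=\alpha^*_{a_1,b_1}$ is a stage 2 vector payoff.

\begin{corollary}
In $\Gamma_N(p,q)$, player 2 has an optimal strategy whose mixed action at stage $t$ depends only on $t$, $l_t$ and the statistic $(\mu_t,q_t)$. Updating the statistic does not require player 1's strategy.
\end{corollary}

\begin{proof}
Start from $(\mu^*,q)$, with $\mu^*$ from Theorem \ref{primal} for horizon $N$. At stage $t$, play $Y^*$ and update as in Theorem \ref{update} with $n=N+1-t$, breaking ties by a fixed rule. By induction on the number of stages left, this is optimal in $\tilde\Gamma^1_N(\mu^*,q)$. By Theorem \ref{primal} it is optimal in $\Gamma_N(p,q)$.
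\end{proof}

The proof of Theorem \ref{update} also shows that, once \eqref{dualLP} is solved, one backward pass can replace the update LP.

\begin{corollary}
Let $n\ge1$, let $S^*$ be optimal in \eqref{dualLP}, and let $Y^*$ be the first move of its strategy. The LP of Theorem \ref{update} has an optimal solution in which, for any $k$,
\[
\beta^*_{a,b}(k')=-\frac{\hat Z_{(k,a,b,k')}(S^*)}{\lambda\,\bar y(b)}\qquad\text{whenever }\bar y(b)>0.
\]
\end{corollary}

\begin{proof}
Combine \eqref{point} with \eqref{scale} and Lemma \ref{seq}.
\end{proof}

\section{Performance Analysis}
\label{performance}

For a long horizon $N$, the window-by-window strategies of \cite{OL} play optimally for $\Gamma_n(p,q)$ during the first $n$ stages and use short dual games afterwards. Their performance bound depends only on the first window. We include it for completeness, with essentially the argument of \cite{OL}.

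\begin{theorem}
Suppose that $0\le G_{k,l}(a,b)\le\bar G$ for all $k,l,a,b$, and that $1\le n\le N$. Let $\sigma^\star,\tau^\star$ be $N$-stage strategies whose first $n$ stages are optimal in $\Gamma_n(p,q)$. Then
\[
\max_\sigma\gamma_N(\sigma,\tau^\star)-v_N(p,q)\le\varepsilon,\qquad
v_N(p,q)-\min_\tau\gamma_N(\sigma^\star,\tau)\le\varepsilon,
\]
where $\varepsilon=\bar G\sum_{t=n+1}^N\lambda^{t-1}$. For $\lambda<1$ this equals $\lambda^n\frac{1-\lambda^{N-n}}{1-\lambda}\bar G$.
\end{theorem}

\begin{proof}
Every strategy pair satisfies $\gamma_n\le\gamma_N\le\gamma_n+\varepsilon$, so $v_n\le v_N\le v_n+\varepsilon$. Hence $\gamma_N(\sigma,\tau^\star)\le v_n+\varepsilon\le v_N+\varepsilon$ for all $\sigma$, and $\gamma_N(\sigma^\star,\tau)\ge v_n\ge v_N-\varepsilon$ for all $\tau$.
\end{proof}

\section{Conclusion}

In the update LP, the difference $Z_0^{a,b}-\beta_{a,b}(k)$ is simply an upper bound on the opponent's best response payoff from state $k$. Concatenation turns any such bounds into a guarantee for the whole game. Summing out the first state turns an optimal strategy into bounds that attain the value. These two observations prove the finite horizon update theorem of Orpa and Li, together with the recursive formula from which it was first derived.

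\section{Appendix}

\subsection{Proof of Lemma \ref{seq}}

\begin{proof}
The products \eqref{plan} satisfy \eqref{flow} because each $\tau(\cdot|J)$ sums to one. Conversely, let $S$ satisfy \eqref{flow} and define $\tau$ by \eqref{tau}. Then $S_J(b)=\tau(b|J)\sum_{b'}S_J(b')$, even if the sum is zero. Substituting \eqref{flow} for the sum gives \eqref{plan} by induction on the stage.

Now let $S$ be the plan of $\tau$, and let $(S,Z)\in\mathcal F_n(q)$. Fix $\sigma$ and start the game from $k_1=k$. For histories $I$ of stage $t$ that start at $k$, put
\[
x_I=\prod_{s<t}\sigma(a_s|I_s)P_{a_s,b_s}(k_s,k_{s+1}),\qquad m_t=\sum_Ix_IZ_I.
\]
For $J\sim I$, the probability of the histories $I,J$ followed by the actions $a,b$ is $x_I\sigma(a|I)S_J(b)$. Also $x_I\sigma(a|I)P_{a,b}(k_t,k')=x_{(I,a,b,k')}$. Multiplying \eqref{br} by $x_I\sigma(a|I)$ and summing over $I$ and $a$ therefore gives
\[
m_t\ge\lambda^{t-1}E\,G_{k_t,l_t}(a_t,b_t)+m_{t+1}.
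\]
Since $m_1=Z_k$ and $m_{n+1}=0$, summing over $t$ yields $Z_k\ge\gamma_n(\sigma,\tau)$. Hence $Z_k\ge V_k(q,\tau)$. If $Z=\hat Z(S)$ and $\sigma$ always selects an action that maximizes the right side of \eqref{br}, all these inequalities are equalities. So $\hat Z_k(S)=V_k(q,\tau)$.
\end{proof}

\end{document}
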